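# THE VALUE OF A KNOWN CAUSAL GRAPH SATURATES UNDER FULL FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what a known causal graph is worth in fixed-confidence best-intervention identification when every pull reveals all variables. With reward-only feedback, the characteristic time of a graph-blind learner is known to be linear in the number $k$ of reward-irrelevant variables. We show that under full feedback this growth stops, and we determine where. Suppose that settable variables are binary and never deterministic. Let the reward have a bounded number of ancestors and $d$ children, all settable, and let each child respond to the reward with noise level $\alpha$. At gap $\Delta$, the worst-case graph-blind characteristic time is

$$\Theta\Big(\Delta^{-2}\min\big\{k,\ d^{5/2}\,(4\alpha(1-\alpha))^{-d/2}\big\}\Big),$$

against $\Theta(\Delta^{-2})$ with the graph. Intervening on the ancestors and children therefore rules out every other variable, with no faithfulness assumption and no restriction on the rest of the graph. The price is exponential in $d$, because redundant children hide causal direction from single interventions. A tracking strategy that knows no graph parameter attains the characteristic time.

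## 1 INTRODUCTION

A causal bandit is a directed acyclic graph of random variables, one of which is the reward $Y$. An arm forces one variable to a value. A branch variable is one that can be forced but has no directed path to $Y$. A graph-aware learner is told the graph and can discard the arms on branch variables. A graph-blind learner has to be correct whatever the graph is.

Anonymous (2026) measures the value of the graph by the ratio of the two learners' characteristic times, which are their optimal sample counts per unit of $\log(1/\delta)$ at error probability $\delta$. That paper proves that the ratio is linear in the number of branches. Its causal model has no hidden variables, but a pull returns only the reward. We ask whether a blind learner that reads the other variables still has to try every branch.

Our running example adapts the store of that paper. The price $X$ drives the revenue $Y$. The store keeps $d$ indicators $C_1,\dots,C_d$ of whether revenue was high, each wrong with probability $\alpha$. A long list of notifications $Z_1,Z_2,\dots$ is triggered by the indicators:

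$$X\ \longrightarrow\ Y\ \longrightarrow\ (C_1,\dots,C_d)\ \longrightarrow\ (Z_1,Z_2,\dots).$$

The manager can override any one variable other than revenue. Notifications are correlated with revenue, so a blind manager must consider that one of them causes it. Overriding an indicator tests all notifications at once, since they should follow the indicator away from the revenue. This suggests a cost of order $d$. However, if the notifications follow the majority of the indicators, a single override almost never changes anything. Table 1 shows how these two effects balance.

**Table 1:** Worst-case orders for a bounded number of ancestors.

| | Reward-only feedback | Full feedback (this paper) |
|---|---|---|
| Graph-aware time | $\Delta^{-2}$ | $\Delta^{-2}$ |
| Graph-blind time | $k\,\Delta^{-2}$ | $\min\{k,\ d^{5/2}(4\alpha(1-\alpha))^{-d/2}\}\,\Delta^{-2}$ |
| Value of the graph as $k\to\infty$ | unbounded | bounded, exponential in $d$ |

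We make four contributions. (i) We bound the blind characteristic time independently of $k$, for an arbitrary graph downstream of the reward (Theorem 1). (ii) We prove a lower bound that matches it up to a constant, including the power of $d$ (Theorem 2 and Corollary 1). (iii) We show that linear growth returns when any one of four hypotheses is removed (Proposition 1). (iv) We check that a standard tracking strategy attains the characteristic time (Theorem 3). In the store with $\alpha=0.1$, the worst-case value of the graph grows with the number of notifications until it reaches order $d^{5/2}(5/3)^d$, and further notifications do not change its order.

## 2 Problem formulation

The first definition describes the models that a blind learner considers possible.

**Definition 1 (Causal model with a floor).** Fix a finite set $V$ of variables with finite alphabets, and let $\Omega$ be the set of joint values. The reward $Y\in V$ has at least two values, all in $[-1,1]$. A non-empty set $I\subseteq V\setminus\{Y\}$ contains the *settable* variables, which take values in $\{-1,1\}$. A *model* $P$ consists of a directed acyclic graph on $V$ and, for each $U\in V$, a conditional law $p_U$ of $U$ given its parents. We call $p_U$ a *mechanism* and regard it as a function on $\Omega$, so that $P(v)=\prod_U p_U(v)$. The model has *floor* $\eta\in(0,1/2)$ if $p_X\ge\eta$ for every $X\in I$.

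The floor says that anything the manager can force also happens unforced with some probability. Variables outside $I$ may be deterministic.

**Definition 2 (Arms and full feedback).** The arm set $A$ consists of the null arm $0$ and the arms $\mathrm{do}(X{=}x)$ for $X\in I$ and $x=\pm1$. Let $K=|A|$. Pulling $a$ returns an independent draw of all variables from $P_a$, where $P_0=P$ and

$$P_{\mathrm{do}(X=x)}(v)=\mathbf 1\{v_X=x\}\,P(v)/p_X(v).\tag{1}$$

The mean of $a$ is $\mu_a(P)=\mathbb E_{P_a}Y$. When the best arm $a^*(P)$ is unique, the *gap* $\Delta$ is its lead over the second best.

The two learners differ only in the class of models on which they must be correct.

**Definition 3 (Learners and characteristic times).** The class $\mathcal M_{\rm blind}$ contains all models with floor $\eta$. The class $\mathcal M_{\rm G}$ contains those with the true graph. A sequential strategy is *$\delta$-correct* on a class $\mathcal M$ if, for each member with a unique best arm, it stops almost surely and errs with probability at most $\delta$. Let $\mathrm{Alt}_{\mathcal M}(b)$ be the members with a unique best arm different from $b$. The *characteristic time* is given by

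$$T^*_{\mathcal M}(P)^{-1}=\sup_{w}\ \inf_{Q\in \mathrm{Alt}_{\mathcal M}(a^*(P))}c_w(P,Q),\qquad c_w(P,Q)=\sum_a w_a\,\mathrm{KL}(P_a\|Q_a),$$

where $w$ ranges over probability vectors on $A$. We write $T^*_{\rm blind}$ and $T^*_{\rm G}$ for the two classes.

The next definition identifies the part of the graph that governs the blind time.

**Definition 4 (Branch variables, core and exits).** Let $S$ consist of $Y$ and its ancestors. The *branch variables* are the members of $I\setminus S$. Let $S_0$ be the members of $S$ that are settable and have only settable ancestors. The *core* is $F=S\setminus S_0$. An *exit* is a variable outside $S$ with a parent in $F$. We write $k=|I\setminus S|$, $m=|I\cap S|$, $r=|F|$, and $d$ for the number of exits.

If every ancestor is settable, then $F=\{Y\}$ and $d$ is the out-degree of the reward. In the running example the exits are the indicators. An arm on a branch variable leaves the law of $S$ unchanged, so it ties with the null arm.

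**Assumption 1 (Instance regularity).** The true model $P$ lies in $\mathcal M_{\rm blind}$ and satisfies the following. (a) It has a unique best arm. (b) Every exit is settable. (c) The exits have *noise level* $\alpha\in[\eta,1/2)$, meaning that $p_C(v)\le\frac{1-\alpha}{\alpha}\,p_C(v')$ for every exit $C$ and all $v,v'$ that differ only on $F$.

Part (c) always holds with $\alpha=\eta$. Parts (b) and (c) restrict only the true model, and the blind learner is told neither. Put $\rho=1-2\alpha$ and

$$\beta_d=\sum_{j=0}^d\binom dj\min\{\alpha^j(1-\alpha)^{d-j},\ \alpha^{d-j}(1-\alpha)^j\}.$$

In words, $\beta_d$ is twice the error probability of a majority vote over $d$ copies of a bit, each flipped with probability $\alpha$. The $j$-th term equals $\binom dj(\alpha(1-\alpha))^{d/2}(\frac{\alpha}{1-\alpha})^{|j-d/2|}$. For fixed $\alpha$ and $d\ge1$, Stirling's formula therefore gives

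$$\Lambda_d:=d^2/\beta_d=\Theta\big(d^{5/2}(4\alpha(1-\alpha))^{-d/2}\big).\tag{2}$$

## 3 Main results

Characteristic times bound sample complexity through the following known result. Its change-of-measure proof uses only the laws of the observations, so it applies when a pull returns a vector.

**Fact 1 (Garivier & Kaufmann, 2016, Theorem 1).** *Let $\delta<1/2$ and let $P\in\mathcal M$ have a unique best arm. The stopping time $\tau$ of any strategy that is $\delta$-correct on $\mathcal M$ satisfies $\mathbb E_P\tau\ge T^*_{\mathcal M}(P)\,(1-2\delta)\log\frac{1-\delta}{\delta}$.*

The second term in the first theorem involves neither $k$ nor the size of the graph.

**Theorem 1 (Saturation).** *Under Assumption 1, $T^*_{\rm G}(P)\le 8(2m+1)/\Delta^2$ and*

$$T^*_{\rm blind}(P)\le\frac1{\Delta^2}\min\Big\{8K,\ \Big(\frac{224\,r\,(m+d)}{\eta^2\rho}\Big)^2\frac1{\beta_d}\Big\}.$$

*The second bound is certified by an allocation that uses only the null arm and the arms on ancestors and exits.*

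*Proof sketch.* An alternative $Q$ that fits these arms has nearly the true mechanism at each settable ancestor and each exit. We must show that it also has nearly the true mechanisms on the core, although the core cannot be forced. We draw a decoy copy of the core and, in a thought experiment, let the exits respond symmetrically to the core and the decoy. Under $P$ the two copies become exchangeable. Under $Q$, any outside variable that influences the core tells them apart. The thought experiment inflates probabilities by at most $1/\beta_d$, so such an influence forces $Q$ to misfit the pulled arms. The full proof is in Appendix A.

The second theorem shows that the factors $1/\beta_d$ and $d^2$ are both necessary.

**Theorem 2 (Redundancy hides causal direction).** *For each $\alpha\in[\eta,1/2)$ there is $\kappa>0$, depending only on $\alpha$, such that the following holds for all $d\ge1$, $k\ge2d$ and $0<\Delta\le\rho/4$.*

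*(i) Some instance satisfying Assumption 1, with $m=r=1$, $d$ exits, $k$ branch variables and gap $\Delta$, has*

$$T^*_{\rm blind}\ge\kappa\,\Delta^{-2}\min\{k,\ d^2/\beta_d\}.$$

*(ii) Some such instance in which all variables are binary, and all but $Y$ are settable, has*

$$T^*_{\rm blind}\ge\kappa\,\Delta^{-2}\min\{k,\ 1/\beta_d\}.$$

*Both instances have $1/(3\Delta^2)\le T^*_{\rm G}\le24/\Delta^2$.*

*Proof sketch.* For (ii), the notifications follow the majority of the indicators. In the $j$-th alternative, notification $j$ causes the revenue. Unless that notification is forced, the two models differ only when the majority is wrong. For (i), an observed context shifts the error rate of every indicator slightly. The shifts are tuned so that, when the majority is wrong, $d$ discrepancies of size $\Delta/d$ cancel one of size $\Delta$. The full proof is in Appendix B.

**Corollary 1 (Two-sided saturation law).** *Fix $\eta$, $\alpha$ and upper bounds on $m$ and $r$.*

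*(i) For $d\ge1$, $k\ge2d$ and $\Delta\le\rho/4$, the supremum of $T^*_{\rm blind}$ over instances satisfying Assumption 1 is $\Theta(\Delta^{-2}\min\{k,\Lambda_d\})$. On the instances of Theorem 2(i), $T^*_{\rm blind}/T^*_{\rm G}=\Theta(\min\{k,\Lambda_d\})$.*

*(ii) Along any family satisfying Assumption 1 with a fixed submodel on $S$ and bounded $d$, the ratio $T^*_{\rm blind}/T^*_{\rm G}$ stays bounded as $k\to\infty$.*

*Proof.* Part (i) combines the two theorems with $K=2(m+k)+1$. For (ii), Theorem 1 bounds the numerator. For $k\ge1$ the best arm acts on an ancestor. Mix the mechanisms on $S$ slightly with uniform laws, and then exchange the two values of that ancestor in these mechanisms. This gives an alternative in $\mathcal M_{\rm G}$ whose divergences are finite and depend only on the submodel on $S$. Hence $T^*_{\rm G}$ is bounded below. □

**Remark 1 (A redundant experiment can save exponentially many samples).** Take the construction for Theorem 2(i) with a single notification and large $d$. By Theorem 1, the best arm can be certified without ever forcing the notification. By (7) in Appendix B, every allocation that avoids it has information rate $O(\Delta^2\beta_d/d^2)$. The uniform allocation has rate $\Omega(\Delta^2/d)$.

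**Remark 2 (Weak arrows).** Le Cam's inequality gives $\beta_d\ge\frac12(1-\rho^2)^d$. The bound of Theorem 1 is thus polynomial in $d$ when $\rho^2$ is of order $(\log d)/d$. The exponential cost comes from exits that jointly reveal the reward almost perfectly.

The last result of this section shows that saturation needs each of its hypotheses.

**Proposition 1 (When linear growth returns).** *Let $\Delta\le\rho/8$. After any one of the following changes, some instance with $m=r=1$ and $d\le1$ has blind characteristic time $\Omega(k/\Delta^2)$. (i) A pull reveals only $Y$. (ii) The floor is dropped. (iii) Alternatives may contain a hidden confounder. (iv) One exit is not settable.*

The proof is in Appendix B.3.

## 4 Algorithm and guarantees

We use an epoch version of the strategies of Chernoff (1959) and Garivier & Kaufmann (2016). It is not new, and its role is to turn Theorem 1 into a bound on sample complexity. For weights $N\in\mathbb R_+^A$ and a family $\Pi=(\Pi_a)$ of laws, each consistent with its arm, let

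$$\Phi_b(N,\Pi)=\inf_{Q\in\mathrm{Alt}_{\mathcal M_{\rm blind}}(b)}\sum_aN_a\,\mathrm{KL}(\Pi_a\|Q_a),\qquad\Phi=\max_b\Phi_b .$$

**Algorithm 1.** Let $N_s$, $t_s$ and $\hat P_s$ be the pull counts, their sum and the empirical laws after epoch $s$. For $s=1,2,\dots$ do the following.

1. Choose an allocation $w_s$ maximising $\Phi(\cdot,\hat P_{s-1})$, with $w_1$ uniform.
2. Pull each arm $a$ exactly $\lfloor s\,w_{s,a}\rfloor+1$ times.
3. If $\Phi_b(N_s,\hat P_s)\ge\log(1/\delta)+K|\Omega|\log(t_s+1)$ for some $b$, stop and recommend $b$.

**Theorem 3 (Achievability).** *Algorithm 1 is $\delta$-correct on $\mathcal M_{\rm blind}$. For every $P\in\mathcal M_{\rm blind}$ with a unique best arm, $\limsup_{\delta\to0}\mathbb E_P\tau/\log(1/\delta)\le T^*_{\rm blind}(P)$.*

The proof is in Appendix C. The algorithm uses $\eta$, but not $S$, $d$ or $\alpha$.

## 5 Related work

The closest work is Anonymous (2026), from which we take the comparison of a graph-aware and a graph-blind characteristic time. Its linear separation concerns Gaussian rewards observed alone. In its store every notification is a child of the revenue, so $d=k$ there.

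Full feedback is the model of Lattimore et al. (2016), and Xiong & Chen (2023) give gap-dependent bounds for it with a known graph. For an unknown graph, Feng et al. (2023) show that pure exploration has worst-case cost linear in the number of variables. Lu et al. (2021) and Konobeev et al. (2023) obtain sublinear dependence on some graph families by assuming lower bounds on causal effects. These works treat the reward as a variable without children. Elahi et al. (2024) and Xu & Zhang (2026) recover the whole graph at fixed confidence, under faithfulness or a minimum edge weight. Choo et al. (2022) count the interventions needed to verify a graph when each is read without sampling error. Remark 1 shows how far such a count can be from the number of samples. To our knowledge, no earlier work determines when the blind time is free of $k$ or how it depends on the out-degree of the reward.

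Our proofs borrow several ideas. Hellinger comparisons of interventional laws appear in Acharya et al. (2018). Writing a channel with bounded likelihood ratios as a post-processing of randomised response comes from differential privacy (Kairouz et al., 2015; Murtagh & Vadhan, 2016). The exchangeable decoy is in the spirit of knockoffs (Candès et al., 2018). That nearly unfaithful models obstruct uniform guarantees goes back to Robins et al. (2003).

## 6 Conclusion

Under full feedback, a blind learner can exclude every branch by examining the ancestors of the reward and the exits of the core. The worst-case price is $d^2$ divided by the error probability of a vote among the exits, unless trying each branch is cheaper.

The results assume finite alphabets, a known floor, no hidden confounding and single-variable interventions. The bounds match in $k$, $d$ and $\Delta$, and we do not claim that they are tight in $m$, $r$ or $\eta$. The factor $d^2$ in the lower bound uses observed variables that are not settable. When all variables but the reward are settable, we determine the exponential rate and leave a gap of $d^2$. The lower bounds hold at every $\delta<1/2$, whereas Theorem 3 is asymptotic. Its lower-order terms grow with $|\Omega|$, and we make no claim of computational efficiency.

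## A Proof of Theorem 1

*Hypotheses.* $P$ satisfies Assumption 1, and $Q\in\mathcal M_{\rm blind}$ is arbitrary, with mechanisms $q_U$.

Let $J$ consist of the settable ancestors and the exits, and let $n=|J|=m+d$. Uniqueness of the best arm gives $n\ge1$. Write $\beta=\beta_d$ and $\|g\|_P=(\mathbb E_Pg^2)^{1/2}$. We use the following two facts, for probability laws $\Pi,\Pi'$ and numbers $x_i\ge0$:

$$\mathrm{TV}(\Pi,\Pi')=\mathbb E_\Pi\Big(1-\frac{\Pi'}{\Pi}\Big)_+,\qquad\Big(1-\prod_ix_i\Big)_+\le\sum_i(1-x_i)_+ .\tag{3}$$

Define $e_0=(1-Q/P)_+$ on the support of $P$, and $e_X=|p_X-q_X|$ for $X\in J$. The floor gives $(1-p_X/q_X)_+\le e_X/\eta$. The total misfit of $Q$ is

$$\mathcal E=\|e_0\|_P+\sum_{X\in J}\|e_X\|_P .$$

Let $w^\dagger$ put mass $1/3$ on the null arm and $1/(3n)$ on each of the $2n$ arms on $J$.

### A.1 The pulled arms control the misfit

**Lemma 1.** $\mathcal E\le8n\sqrt{c_{w^\dagger}(P,Q)}$.

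*Proof.* With Euclidean norms on $\mathbb R^\Omega$, put $h_0=\|\sqrt P-\sqrt Q\|$ and $h_X=\|\sqrt{P/p_X}-\sqrt{Q/q_X}\|$. Any two laws satisfy $\|\sqrt\Pi-\sqrt{\Pi'}\|^2\le\mathrm{KL}(\Pi\|\Pi')$. So $h_0^2\le\mathrm{KL}(P\|Q)$, and by (1), $h_X^2$ is at most the sum of the divergences of the two arms on $X$. Hence

$$c_{w^\dagger}\ge \frac{h_0^2}{3}+\sum_{X\in J}\frac{h_X^2}{3n}.$$

Since $(1-x^2)_+\le2|1-x|$ for $x\geq0$, we have $\|e_0\|_P\le2h_0$. Also $e_X\le2|\sqrt{q_X/p_X}-1|$, and

$$\sqrt P\,\big(\sqrt{q_X/p_X}-1\big)=\sqrt{q_X}\,\big(\sqrt{P/p_X}-\sqrt{Q/q_X}\big)+\big(\sqrt Q-\sqrt P\big).$$

Thus $\|e_X\|_P\le2(h_X+h_0)$. By Cauchy–Schwarz,

$$\mathcal E\le2\Big((n+1)h_0+\sum_{X\in J}h_X\Big)\le2\sqrt{3(n+1)^2+3n^2}\,\sqrt{c_{w^\dagger}}\le8n\sqrt{c_{w^\dagger}}.\qquad\square$$

### A.2 The decoy lemma

We repair $Q$ in two stages. Let $\tilde Q$ use the mechanisms of $P$ on $S_0$ and those of $Q$ elsewhere. Order the variables by listing $S_0$ in a topological order of $P$, followed by the rest in a topological order of $Q$. Since $S_0$ contains the $P$-parents of its members, every mechanism of $\tilde Q$ reads only earlier variables. Let $F_1,\dots,F_r$ be the core in this order.

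Let $\bar Q$ be $\tilde Q$ with the mechanism of each $F_j$ replaced by

$$\bar q_j=P(F_j\mid S_0,F_1,\dots,F_{j-1}),$$

chosen arbitrarily on null conditioning events. In $\bar Q$, the mechanisms on $S$ read only variables in $S$, and their product is the marginal $P_S$.

**Lemma 2 (Decoy lemma).** $\mathrm{TV}(Q,\bar Q)\le 7r\,\mathcal E/(\eta\rho\sqrt\beta)$.

*Proof.* **Step 1: reduction to one core variable.** We have $\tilde Q/P=(Q/P)\prod_{X\in S_0}p_X/q_X$. By (3) and $\eta<1/2$,

$$\mathrm{TV}(Q,\tilde Q)\le\mathrm{TV}(P,Q)+\mathrm{TV}(P,\tilde Q)\le2\|e_0\|_P+\eta^{-1}\sum_{X\in S_0}\|e_X\|_P\le\mathcal E/\eta .$$

Let $U_j$ be the vector of variables before $F_j$, and let

$$\varepsilon_j=\mathbb E_{\tilde Q}\,\mathrm{TV}\big(q_{F_j}(\cdot\mid U_j),\ \bar q_j(\cdot\mid U_j)\big).$$

Couple $\tilde Q$ and $\bar Q$ one variable at a time. The first disagreement occurs at $F_j$ with probability at most $\varepsilon_j$, so $\mathrm{TV}(\tilde Q,\bar Q)\le\sum_j\varepsilon_j$. It now suffices to fix $j$ and prove $\varepsilon_j\le6\mathcal E/(\eta\rho\sqrt\beta)$.

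**Step 2: randomised response.** For $\omega=\pm1$ and $s,s'\in[0,1]$, let $g_\omega(s,s')$ be the number

$$\frac{s+s'}2+\omega\,\frac{s-s'}{2\rho}$$

clipped to $[0,1]$. This function has four properties.

- (G1) $g_\omega(s,s')+g_\omega(1-s,1-s')=1$ and $g_\omega(s,s)=s$.
- (G2) $g_\omega(s,s')=g_{-\omega}(s',s)$.
- (G3) $|g_\omega(s,s')-g_\omega(t,t')|\le\rho^{-1}(|s-t|+|s'-t'|)$.
- (G4) If $s/s'$ and $(1-s)/(1-s')$ lie in $[\frac\alpha{1-\alpha},\frac{1-\alpha}\alpha]$, then $(1-\alpha)g_{1}(s,s')+\alpha g_{-1}(s,s')=s$.

The first three are immediate. The hypothesis of (G4) says that $|s-s'|\le\rho\min\{s+s',2-s-s'\}$. No clipping then occurs, and the identity follows from $\rho=1-2\alpha$.

On $\{-1,1\}^d$ let $B(\omega)=\prod_i(1+\rho\omega_i)/2$ and $\nu(\omega)=\min\{B(\omega),B(-\omega)\}/\beta$. Then $\nu$ is a probability law, it is invariant under $\omega\mapsto-\omega$, and $\nu\le B/\beta$.

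**Step 3: two thought experiments.** For $v\in\Omega$, let $f$ be its core coordinates. For another value $f'$ of the core, let $v'$ be $v$ with $f$ replaced by $f'$. The *decoy* $f'$ is drawn from the kernel

$$\pi(f'\mid v)=\mathbf 1\{f'_l=f_l\text{ for all }l<j\}\prod_{l\ge j}\bar q_l(v').$$

This kernel reads only $S_0,F_1,\dots,F_{j-1}$, and $P_S(v)\,\pi(f'\mid v)$ is symmetric in $f$ and $f'$.

Write $p_i,q_i,e_i$ for the quantities attached to the $i$-th exit. Put

$$G_i=g_{\omega_i}(p_i(v),p_i(v')),\qquad G_i'=g_{\omega_i}(q_i(v),q_i(v')).$$

By (G1), both are conditional laws for that exit. On triples $(\omega,f',v)$ define

$$P^\circ=\nu(\omega)\,\pi(f'\mid v)\,P(v)\prod_{i=1}^d\frac{G_i}{p_i(v)},\qquad Q^\circ=\nu(\omega)\,\pi(f'\mid v)\,\tilde Q(v)\prod_{i=1}^d\frac{G'_i}{q_i(v)} .$$

The first is a probability law. To sample it, draw $\omega$, then $S$, then $f'$, and then the other variables in a topological order of $P$, using $G_i$ at the exits. Outside $S$, only the exits have $P$-mechanisms that read the core. So by (G2), $P^\circ$ is invariant under the *swap* $(\omega,f,f')\mapsto(-\omega,f',f)$. The swap fixes $U_j$ on the support of $P^\circ$. Hence $(U_j,f_j)$ and $(U_j,f'_j)$ have the same law under $P^\circ$.

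The second is also a probability law. An exit before $F_j$ has $q_i(v')=q_i(v)$ whenever $\pi(f'\mid v)>0$, so $G_i'=q_i(v)$ by (G1). To sample $Q^\circ$, draw $\omega$, then $U_j$ from $\tilde Q$, then $f'$, and then $F_j$ and the later variables in order. Under $Q^\circ$, the pair $(U_j,f_j)$ has law $\tilde Q(U_j)\,q_{F_j}$, and the pair $(U_j,f_j')$ has law $\tilde Q(U_j)\,\bar q_j$. These two laws are at distance $\varepsilon_j$. The triangle inequality gives

$$\varepsilon_j\le2\,\mathrm{TV}(P^\circ,Q^\circ).\tag{4}$$

**Step 4: domination.** By $\nu\le B/\beta$, Assumption 1(c) and (G4), every subset $\mathcal D$ of the exits satisfies

$$\sum_\omega\nu(\omega)\prod_{i\in\mathcal D}G_i\le\beta^{-1}\prod_{i\in\mathcal D}p_i(v).$$

Taking all exits shows that the $v$-marginal of $P^\circ$ is at most $P/\beta$.

Let $P^{\circ,i}$ be the product defining $P^\circ$ with the factor $G_i$ replaced by $1$. This measure is invariant under the swap. It has total mass $2$, one for each value of the $i$-th exit. Taking all exits but the $i$-th in the last display shows that its $v$-marginal is at most $P/(\beta p_i)\le P/(\eta\beta)$.

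**Step 5: comparison.** On the support of $P^\circ$,

$$\frac{Q^\circ}{P^\circ}=\frac QP\ \prod_{X\in S_0}\frac{p_X}{q_X}\ \prod_{i=1}^d\frac{p_i}{q_i}\ \prod_{i=1}^d\frac{G'_i}{G_i}.$$

Apply (3). By Step 4, $\mathbb E_{P^\circ}e\le(\mathbb E_{P^\circ}e^2)^{1/2}\le\|e\|_P/\sqrt\beta$ for every function $e$ of $v$. So the first three groups of factors contribute at most $\mathcal E/(\eta\sqrt\beta)$ in total.

For the last group, we use (G3), then the swap, and then Cauchy–Schwarz:

$$\mathbb E_{P^\circ}\Big(1-\frac{G_i'}{G_i}\Big)_+\le\frac1\rho\int\big(e_i(v)+e_i(v')\big)\,dP^{\circ,i}=\frac2\rho\int e_i(v)\,dP^{\circ,i}\le\frac2\rho\sqrt{\frac2{\eta\beta}}\ \|e_i\|_P .$$

Since $\sqrt{2/\eta}\le1/\eta$, we obtain $\mathrm{TV}(P^\circ,Q^\circ)\le3\mathcal E/(\eta\rho\sqrt\beta)$. With (4), this is the bound required in Step 1. □

### A.3 Completion of the proof

Let $a$ be an arm on a branch variable $Z$. In $\bar Q$, this arm leaves $S$ with law $P_S$, so $\mu_a(\bar Q)=\mu_a(P)$. The models $Q$ and $\bar Q$ share the mechanism $q_Z\ge\eta$. By (1) and the two lemmas,

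$$|\mu_a(Q)-\mu_a(P)|\le\sum_v|Q_a(v)-\bar Q_a(v)|\le\frac2\eta\,\mathrm{TV}(Q,\bar Q)\le\frac{112\,rn}{\eta^2\rho\sqrt\beta}\sqrt{c_{w^\dagger}(P,Q)} .$$

For any allocation $w$ and any arm with $w_a>0$, Pinsker's inequality gives

$$|\mu_a(Q)-\mu_a(P)|\le\sqrt{2c_w(P,Q)/w_a}.\tag{5}$$

The null arm and the ancestor arms have $w_a^\dagger\ge1/(3n)$, so they also satisfy the bound just proved for branch arms. If $Q$ has a different best arm, then some mean has moved by at least $\Delta/2$. Therefore

$$c_{w^\dagger}(P,Q)\ge\beta\Big(\frac{\eta^2\rho\,\Delta}{224\,rn}\Big)^2,$$

which is the second bound on $T^*_{\rm blind}$.

The uniform allocation in (5) gives $T^*_{\rm blind}\le8K/\Delta^2$, using only the uniqueness of the best arm. In $\mathcal M_{\rm G}$ a branch arm is never the unique best arm. The uniform allocation on the other $2m+1$ arms therefore gives the bound on $T^*_{\rm G}$. □

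## B Proofs of Theorem 2 and Proposition 1

*Hypotheses.* $d\ge1$, $k\ge2d$ and $\Delta\le\rho/4$. All implied constants depend only on $\alpha$.

In both instances $X$ is a fair sign, and $Y$ is a sign with the single parent $X$ and $\mathbb E[Y\mid X]=\Delta X$. The best arm is $\mathrm{do}(X{=}1)$ and the gap is $\Delta$. The branch variables are the exits $C_1,\dots,C_d$ and $k'=k-d\ge k/2$ notifications $Z_j$.

Reversing the sign of the effect of $X$ gives an alternative with the same graph. It costs $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$ on every arm. Hence $T^*_{\rm blind}\ge T^*_{\rm G}\ge1/(3\Delta^2)$, and Theorem 1 gives $T^*_{\rm G}\le24/\Delta^2$.

This settles both parts for bounded $d$, so we may take $d$ large in terms of $\alpha$. We may also take $d$ odd. For even $d$, use the construction for $d-1$ with $k'$ notifications, and add one childless noisy copy of $Y$ with the same mechanism in every model. By (2), this changes only constants.

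In both constructions, the alternative $Q^j$ gives $(X,Z_j,Y)$ the law

$$\tfrac18(1+\Delta xy)(1+2\Delta z_jy),\tag{6}$$

with $X$ first and $Z_j$ second in its causal order, and all other settable variables after $Y$. Thus $q_X=1/2$ and $q_{Z_j}=(1+2\Delta^2xz_j)/2$. The arm $\mathrm{do}(Z_j{=}1)$ has mean

$$\frac12\sum_{x=\pm1}\frac{\Delta x+2\Delta}{1+2\Delta^2x}=\frac{2\Delta(1-\Delta^2)}{1-4\Delta^4}>\Delta .$$

The arm $\mathrm{do}(Z_j{=}{-1})$ has the opposite mean, and all other arms have mean $0$ or $\pm\Delta$. So $Q^j$ is an alternative.

In every model of B.1 and B.2, the settable mechanisms lie in $[\alpha,1-\alpha]$, so the floor holds and $P_a\le P/\alpha$. The laws $P$ and $Q^j$ have the same support. By (1), the log-ratio $u_a=\log(Q^j_a/P_a)$ equals $\log(Q^j/P)$, plus $\log(p_U/q_U)$ if $a$ acts on $U$. This formula defines $u_a$ on the whole support of $P$. When $u_a=O(1)$,

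$$\mathrm{KL}(P_a\|Q^j_a)=\mathbb E_{P_a}[e^{u_a}-1-u_a]=O(\mathbb E_Pu_a^2).$$

We will show that

$$\mathrm{KL}(P_a\|Q_a^j)=\begin{cases}O(\Delta^2)&\text{if $a$ acts on $Z_j$},\\ O(\Delta^2\epsilon)&\text{otherwise},\end{cases}\tag{7}$$

with $\epsilon=\beta_d$ for part (ii) and $\epsilon=\beta_d/d^2$ for part (i). Any allocation $w$ gives the two arms on some $Z_j$ total mass at most $1/k'$. Then $c_w(P,Q^j)=O(\Delta^2(1/k+\epsilon))$, which proves the theorem.

### B.1 The majority instance, part (ii)

Under $P$, each $C_i$ equals $Y$ flipped independently with probability $\alpha$. The notifications have mechanisms $p_{Z_j}=(1+2\Delta z_j\,\mathrm{maj}(c))/2$.

The model $Q^j$ factorises (6) in the order $X,Z_j,Y$ and keeps all other mechanisms. Then

$$\frac{Q^j}{P}=\frac{1+2\Delta z_jy}{1+2\Delta z_j\,\mathrm{maj}(c)} .$$

The logarithm of this ratio is $O(\Delta)$. It vanishes unless the majority is wrong, which has probability $\beta_d/2$. The only settable variable whose mechanism changes is $Z_j$, and $\log(p_{Z_j}/q_{Z_j})=O(\Delta)$. This proves (7) with $\epsilon=\beta_d$. □

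### B.2 The tuned instance, part (i)

**Parameters.** Put

$$\theta=\frac{2\Delta}\rho\le\frac12,\qquad n_0=\lceil1/\theta\rceil,\qquad\gamma=\log\frac{1+\theta}{1-\theta}\le3\theta,\qquad\lambda=\frac{2\gamma}{\rho d}.$$

Then $\lambda=O(\Delta/d)$ and $n_0\lambda\le12/(\rho d)$. For $0\le h\le n_0$ define $\alpha_h$ by $\operatorname{logit}\alpha_h=\operatorname{logit}\alpha+h\lambda$. We have $0\le\alpha_h-\alpha=O(1/d)$, so $\alpha_h\le1/2$ for large $d$.

Let $D$ be the number of exits that differ from $Y$, and let $b_h=\alpha_h^D(1-\alpha_h)^{d-D}$. The mean value theorem in the logit gives

$$\log(b_{h+1}/b_h)=\lambda(D-d\tilde\alpha)$$

for some $\tilde\alpha\in[\alpha_h,\alpha_{h+1}]$. Since $\gamma=\lambda(d/2-d\alpha)$, it follows that

$$\log(b_{h+1}/b_h)-\gamma=\lambda\big(D-d/2+O(1)\big),\qquad b_h\le e^{12/\rho}\,b_0 .\tag{8}$$

Let $L$ have law $\phi(l)=\frac2{n_0}\sin^2(\pi l/n_0)$ on $\{1,\dots,n_0-1\}$, and put $\phi(0)=\phi(n_0)=0$. Let $\xi$ be an independent sign with mean $\theta$. Write $H(l,\xi)=l+\mathbf 1\{\xi=-1\}$.

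**The instance.** We add a root variable $W$ with the law of $H(L,\xi)$. Given $W$ and $Y$, each $C_i$ equals $Y$ flipped independently with probability $\alpha_W$. Given $(W,C)$, we generate independent blocks $(Z_j,R_j)$ for $j\le k'$ as follows.

1. Draw $(L_j,\xi_j)$ from the law of $(L,\xi)$ conditioned on $H(L,\xi)=W$.
2. Put $M_j=\xi_j\,\mathrm{maj}(C)$ and $R_j=(L_j,M_j)$.
3. Let $Z_j$ equal $M_j$ flipped with probability $\alpha$.

This specifies the conditional law of a block. In the causal graph we factorise it with $Z_j$ first. Thus $Z_j$ has parents $(W,C)$, and $R_j$ has parents $(W,C,Z_j)$. The variables $W$ and $R_j$ are observed but not settable. With $\bar\xi(h)=\mathbb E[\xi\mid H(L,\xi)=h]$,

$$p_{Z_j}=\tfrac12\big(1+\rho\,z_j\,\mathrm{maj}(c)\,\bar\xi(W)\big)\in[\alpha,1-\alpha].$$

**The alternative.** In $Q^j$, the variables $(X,Z_j,R_j,Y)$ have the law

$$\frac{1+\Delta XY}4\ \phi(L_j)\ \frac{1+\theta M_jY}2\ \frac{1+\rho Z_jM_j}2,$$

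factorised in that order. Summing over $R_j$ gives (6), because $\theta\rho=2\Delta$. Put $\xi_j'=M_jY$. Next, each $C_i$ equals $Y$ flipped independently with probability $\alpha_{H(L_j,\xi'_j)}$. Then $W$ is set to $H(L_j,\xi_j)$, where $\xi_j=M_j\,\mathrm{maj}(C)$. The other blocks come last and keep their mechanisms from $P$.

**The likelihood ratio.** Both models are supported on $W=H(L_j,\xi_j)$, and all but two factors cancel:

$$\frac{Q^j}{P}=\frac{(1+\theta\xi'_j)\ b_{H(L_j,\xi'_j)}}{(1+\theta\xi_j)\ b_{H(L_j,\xi_j)}} .$$

If $D<d/2$, then $\xi_j'=\xi_j$ and the ratio is $1$. If $D>d/2$, then $\xi_j'=-\xi_j$, and (8) gives

$$|\log(Q^j/P)|=|\log(b_{L_j+1}/b_{L_j})-\gamma|=O\big(\lambda(D-d/2)\big)=O(1).$$

The binomial law with parameters $(d,\alpha)$ gives $\frac{d+1}2$ probability at most $\beta_d$. Beyond that point its successive ratios are at most $\frac\alpha{1-\alpha}$. By the second part of (8),

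$$P\big(D=\tfrac{d+1}2+i\big)=O\big(\beta_d\,(\tfrac\alpha{1-\alpha})^i\big)\qquad\text{for }i\ge0 .$$

Summing over $i$ gives

$$\mathbb E_P\log^2(Q^j/P)=O(\lambda^2\beta_d)=O(\Delta^2\beta_d/d^2).$$

**The arms.** The mechanisms of $X$ and of the other notifications are the same in $P$ and $Q^j$. This proves (7) for their arms and for the null arm.

For an exit, on the common support, $\log(p_i/q_i)$ vanishes when $D<d/2$ and is at most $\lambda$ in absolute value otherwise. Its second moment is therefore also $O(\lambda^2\beta_d)$.

For $Z_j$, we have $|\log(p_{Z_j}/q_{Z_j})|=O(|\bar\xi(W)|+\Delta^2)$. Put $x_h=\frac{1+\theta}2\phi(h)$ and $y_h=\frac{1-\theta}2\phi(h-1)$. The bound $|\sqrt{\phi(h)}-\sqrt{\phi(h-1)}|\le\sqrt2\,\pi\,n_0^{-3/2}$ and the triangle inequality give

$$\mathbb E\,\bar\xi(W)^2=\sum_{h=1}^{n_0}\frac{(x_h-y_h)^2}{x_h+y_h}\le2\sum_{h=1}^{n_0}\big(\sqrt{x_h}-\sqrt{y_h}\big)^2\le2\Big(\theta+\frac{\sqrt2\,\pi}{n_0}\Big)^2=O(\Delta^2).$$

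This proves (7) with $\epsilon=\beta_d/d^2$. □

### B.3 Proof of Proposition 1

Keep $X$ and $Y$ as above and take $k$ notifications. Each $Q^j$ keeps the mechanisms that are not mentioned.

(i) The $Z_j$ are independent fair signs. In $Q^j$, $\mathbb E[Y\mid X,Z_j]=\Delta X+2\Delta Z_j$.

(ii) Each $Z_j$ equals $-1$ unless forced. In $Q^j$, $\mathbb E[Y\mid X,Z_j]=\Delta X+\Delta(1+Z_j)$.

(iii) The $Z_j$ are independent fair signs. In $Q^j$, $Z_j$ equals a hidden fair sign $\Gamma$ flipped with probability $\alpha$, and $\mathbb E[Y\mid X,Z_j,\Gamma]=\Delta X+2\Delta(Z_j-\Gamma/\rho)$. Unless $Z_j$ is forced, $\mathbb E[\Gamma\mid Z_j]=\rho Z_j$, so the second term averages to zero.

(iv) The only exit is $C=Y$, which is not settable, and $\mathbb E[Z_j\mid C]=2\Delta C$. The model $Q^j$ factorises (6) in the order $X,Z_j,Y$.

In each case the unique best arm of $Q^j$ is $\mathrm{do}(Z_j{=}1)$. The feedback has the same law under $P$ and $Q^j$ on every arm that does not act on $Z_j$. On the two remaining arms the log-likelihood ratio is $O(\Delta)$, so the divergence is $O(\Delta^2)$. Any allocation gives some $Z_j$ mass at most $1/k$, which proves the claim. □

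## C Proof of Theorem 3

*Hypotheses.* $P\in\mathcal M_{\rm blind}$ has a unique best arm $a^*$. Write $T^*=T^*_{\rm blind}(P)$, which is finite by Appendix A.3.

**Error probability.** The uniform mixture of all i.i.d. laws on $\Omega$ gives any sequence of length $t$ at least $(t+1)^{-|\Omega|}$ times its maximum likelihood. Take the product over arms of the mixture likelihood divided by the true likelihood. This is a non-negative supermartingale starting at $1$, and after epoch $s$ it is at least

$$(t_s+1)^{-K|\Omega|}\exp\Big(\sum_aN_{s,a}\,\mathrm{KL}(\hat P_{s,a}\|P_a)\Big).$$

If the algorithm recommends $b\ne a^*$, then $P\in\mathrm{Alt}_{\mathcal M_{\rm blind}}(b)$, so this quantity is at least $1/\delta$. Ville's inequality bounds the probability of that event by $\delta$.

**Continuity of $\Phi_b$.** Mix every mechanism of an alternative $Q$ with a small weight $\epsilon$ of the uniform law. The result is still an alternative, and its arm laws are at least $(1-\epsilon)^{|V|}Q_a$. So $\Phi_b$ is an infimum over models with positive mechanisms. Each of these has a finite and continuous cost, so $\Phi_b$ is finite and upper semicontinuous.

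For fixed $(N,\Pi)$, the cost is a continuous function of $(Q_a)_a$ with values in $[0,\infty]$. Hence $\Phi_b$ is also a minimum over the compact closure of the set of alternatives. The cost is jointly lower semicontinuous, so $\Phi_b$ is lower semicontinuous.

**Stopping time.** We have $\Phi_b(\cdot,P)=0$ for $b\ne a^*$, so $\max_w\Phi(w,P)=\max_w\Phi_{a^*}(w,P)=1/T^*$. Fix $\zeta\in(0,1)$. By uniform continuity, $(P_a)_a$ has a neighbourhood with the following property. If $\Pi$ and $\Pi'$ lie in it and $w$ maximises $\Phi(\cdot,\Pi)$, then $\Phi_{a^*}(w,\Pi')\ge(1-\zeta)/T^*$.

Run the sampling rule without stopping, and let $\sigma\ge0$ be the last epoch $s$ at which $\hat P_s$ lies outside this neighbourhood. Every arm has at least $s$ pulls after $s$ epochs. Hoeffding's inequality and a union bound over sample sizes show that $\sigma$ has an exponential tail.

The function $\Phi_{a^*}$ is monotone, homogeneous and superadditive in its first argument. For $s\ge(\sigma+2)/\zeta$ this gives

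$$\Phi_{a^*}(N_s,\hat P_s)\ge\frac{1-\zeta}{T^*}\sum_{u=\sigma+2}^su\ge\frac{(1-\zeta)^2s^2}{2T^*}.$$

Also $t_s\le\bar t_s:=s(s+1)/2+Ks$. Let $s_\delta$ be the least integer from which the right side of the last display always exceeds $\log(1/\delta)+K|\Omega|\log(\bar t_s+1)$. Then $\bar t_{s_\delta}\sim T^*\log(1/\delta)/(1-\zeta)^2$ as $\delta\to0$, and

$$\mathbb E_P\tau\le\bar t_{s_\delta}+\mathbb E_P\,\bar t_{\lceil(\sigma+2)/\zeta\rceil}.$$

The last term is finite and does not depend on $\delta$. In particular the algorithm stops almost surely. Letting $\delta\to0$ and then $\zeta\to0$ completes the proof. □
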